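# A Bottleneck Argument for the Hessian Rank of Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Hofmann and Schölkopf bounded the ranks of the outer-product and functional Hessians of a deep linear convolutional network, and concluded that the Hessian rank grows at most like the square root of the parameter count. We give a short, self-contained proof of their bounds, with the same constants. It applies the product rule at the narrowest point of a matrix product and computes no Hessian block. The bounds hold at every parameter value, for any data and any twice continuously differentiable loss. Applied to the loss itself, the argument also sharpens the resulting bound on the full Hessian.

## 1 Introduction

A deep convolutional neural network (CNN) with $m$ channels per layer has on the order of $m^2$ parameters. With linear activations, its loss Hessian nevertheless has rank $O(m)$. This is the main result of Singh et al. (2023, Theorems 5 and 6), and their bounds all have the shape $r(a+b-r)$. Why should this one expression keep appearing?

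It is the dimension of the set of $a\times b$ matrices of rank at most $r$, and a linear network contains two kinds of such matrices. One is the end-to-end map, which passes through the narrowest layer. The other is the gradient with respect to a layer's matrix, which meets the narrowest layer in either the forward or the backward pass. The outer-product Hessian factors through the Jacobian of the first, and each block of rows of the functional Hessian factors through the Jacobian of the second. So one dimension count bounds both.

## 2 Related Work

**Hessian rank.** Sagun et al. (2016) observed that the Hessians of neural networks are highly degenerate. Singh et al. (2021) quantified this for linear fully-connected networks (FCNs), using Kronecker-product formulas, generalized inverses and a rank identity of Chuai and Tian (2004). Singh et al. (2023) compute the derivative of the Toeplitz representation and then the Hessian blocks. They factor out the Toeplitz derivatives and invoke the FCN theorems for what remains. We know of no other proof of the CNN bounds. Recent work relates Hessian degeneracy to symmetry (Arjevani, 2026) and, at local minima, to the real log canonical threshold (Muta and Imaizumi, 2026).

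**Low-rank geometry.** The dimension $r(a+b-r)$ and the tangent-space calculation behind our Lemma 1 are classical (Harris, 1992). Trager et al. (2020) apply this geometry to the end-to-end map of a linear FCN, and our treatment of the outer-product Hessian is essentially theirs. Baker et al. (2024) note that a bottleneck limits the rank of every layer gradient. Studying a Hessian through the image of the gradient map goes back to Gordan and Noether (1876), and Gesmundo (2016) treats the Hessian of the trace of a product of square matrices.

**Our contributions.**

1. We derive both main bounds from one elementary lemma. The new step is to apply it to the layer gradients, which settles all blocks of the functional Hessian at once. Appendices A, B.1 and B.2 contain the whole argument.
2. We obtain a direct bound on the loss Hessian, and recover the shallow-network results of Singh et al. (2023, Theorems 7–10).
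3. Their Theorem 5 also rewrites its bound using the ranks of two products of Toeplitz matrices. That form can fail at special weights. We prove it for almost all weights, by a separate argument that none of our other results needs.

Unlike the earlier proof, ours uses no FCN theorem, Kronecker identity or formula for a Toeplitz derivative. No result cited above is used in any proof.

## 3 Setup and Background

**Notation.** For a matrix function $X(\theta)$, we write $DX$ for its Jacobian, the linear map taking a direction in parameter space to the corresponding directional derivative $\dot X$. We put $T_{i:j}=T_iT_{i-1}\cdots T_j$, which is the identity if $i<j$.

**Setting.** A signal with $m$ channels and length $d$ is a tuple $h=(h_0,\dots,h_{d-1})$ of vectors in $\mathbb R^m$. A convolution with filter size $k$ and weights $W_0,\dots,W_{k-1}\in\mathbb R^{m'\times m}$ maps it to
$$\Big(\sum_{j=0}^{k-1}W_jh_{t+j}\Big)_{0\le t\le d-k}.$$

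The network has $L\ge1$ hidden layers. Layer $l\in\{1,\dots,L+1\}$ has filter size $k_l$, $m_l$ output channels and output length $d_l=d_{l-1}-k_l+1$. As in Singh et al. (2023), $m_0=1$, $d_{L+1}=1$ and $m_{L+1}=K$. Put
$$n_l=m_ld_l,\qquad q=\min(n_0,\dots,n_{L+1}),\qquad p_l=m_lm_{l-1}k_l,\qquad p=\sum_l p_l .$$
Layer $l$ acts by a matrix $T_l\in\mathbb R^{n_l\times n_{l-1}}$ that is *linear in the layer's own $p_l$ weights*. For $\theta\in\mathbb R^p$, the network computes $x\mapsto P(\theta)x$, where $P=T_{L+1:1}\in\mathbb R^{K\times d_0}$.

Given inputs $x_1,\dots,x_N$ and $C^2$ sample losses $\ell_i:\mathbb R^K\to\mathbb R$, the loss is
$$\mathcal L(\theta)=\frac1N\sum_i\ell_i\big(P(\theta)x_i\big).$$

**Hessian.** Define the $K\times d_0$ matrix
$$\Omega(\theta)=\frac1N\sum_i\nabla\ell_i\big(P(\theta)x_i\big)\,x_i^\top .$$
For the squared loss, this is the residual–input covariance. Fix the point $\theta_0$ at which Hessians are evaluated, and write $\Omega=\Omega(\theta_0)$ and $s=\operatorname{rk}\Omega$. The chain rule splits $H_L=\nabla^2\mathcal L$ into the *outer-product* and *functional* Hessians, $H_L=H_O+H_F$, where
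$$H_O=\frac1N\sum_i D(Px_i)^\top\,\nabla^2\ell_i\;D(Px_i), \tag{1}$$
$$H_F=\frac1N\sum_{i,c}[\nabla\ell_i]_c\,\nabla^2_\theta(Px_i)_c=\nabla^2f,\qquad f(\theta):=\operatorname{tr}\big(\Omega^\top P(\theta)\big). \tag{2}$$
In $f$, the matrix $\Omega$ is held constant.

Let $H_F^{\bullet l}$ denote the $p_l$ columns of $H_F$ that belong to layer $l$. The block $\widehat H_F^{\bullet l}$ of Singh et al. (2023) lists these columns in another order, so it has the same rank.

## 4 Bottleneck Framework

**Warmup.** Suppose $X=uv^\top$ with $u\in\mathbb R^a$ and $v\in\mathbb R^b$. However many parameters $u$ and $v$ depend on, the derivative $\dot X=\dot uv^\top+u\dot v^\top$ at a given point ranges over at most $a+b-1$ dimensions. The general case is no harder (see Appendix A).

> **Lemma 1.** Let $X(\theta)\in\mathbb R^{a\times b}$ be a product of differentiable matrix functions, and let $r$ be the smallest number of rows or columns of any factor. Then, at every point,
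> $$\operatorname{rk}DX\le r(a+b-r).$$

**Remark.** The factors may share parameters, and nothing is assumed about their ranks. This is why the Toeplitz pattern plays no part in the bounds.

## 5 Key Results on the Hessian Rank

**Outer-product Hessian.** Applying Lemma 1 to $P$ gives the first main bound (Appendix B.1).

> **Theorem 2.** At every $\theta_0$,
> $$\operatorname{rk}H_O\le\min\big(p,\;q(d_0+K-q)\big).$$

The second way of writing this bound is justified in Appendix C.

> **Proposition 3.** For all $\theta_0$ outside the zero set of a nonzero polynomial, $\operatorname{rk}P=q$. Whenever $\operatorname{rk}P=q$, the ranks $\alpha=\operatorname{rk}T_{L+1:2}$ and $\beta=\operatorname{rk}T_{L:1}$ satisfy
> $$d_0\alpha+K\beta-\alpha\beta=q(d_0+K-q). \tag{3}$$

Thus both lines of Theorem 5 of Singh et al. (2023) hold almost surely under any initialization with a density.

**Remark.** A condition on the weights is necessary for the form involving $\alpha$ and $\beta$, even if every layer has maximal rank. Take $d_0=1$, all filter sizes equal to $1$, and
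$$T_1=1,\qquad T_2=(1,0)^\top,\qquad T_3=(0,1),\qquad T_4=1.$$
Then $\alpha=\beta=0$, so the left side of (3) vanishes. But $DP\ne0$, so $H_O$ has rank one for the squared loss with the single input $x=1$.

**Functional Hessian.** The function $f$ is the trace of a cycle of matrices, closed up through $\mathbb R^s$. Differentiating with respect to one layer removes that layer from the cycle, and what remains still passes through every width. Lemma 1 then gives the second main bound (Appendix B.2).

> **Theorem 4.** Let $\widehat q=\min(q,s)$. Put $\widehat n_0=\widehat n_{L+1}=s$, and $\widehat n_l=m_ld_l$ for $1\le l\le L$. At every $\theta_0$, and for $1\le l\le L+1$,
> $$\operatorname{rk}H_F^{\bullet l}\le\min\big(\widehat q\,\widehat n_{l-1}+\widehat q\,\widehat n_l-\widehat q^{\,2},\;m_lm_{l-1}k_l\big).$$

The cases $2\le l\le L$, $l=1$ and $l=L+1$ are exactly the three inequalities in Theorem 6 of Singh et al. (2023).

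**Loss Hessian.** Adding the bounds of Theorems 2 and 4 bounds $\operatorname{rk}H_L$. Fix $L\ge2$, $d_0$, $K$ and the filter sizes, and give each hidden layer $m$ channels. Then $p=\Theta(m^2)$, while $\widehat q\le q\le K$ and $s\le K$. Hence
$$\operatorname{rk}H_L=O(m)=O(\sqrt p).$$

One can also skip the decomposition and apply Lemma 1 to the gradients of $\mathcal L$ (Appendix B.3).

> **Theorem 5.** Let $M=n_1+\dots+n_L$. At every $\theta_0$,
> $$\operatorname{rk}H_L\le\sum_{l=1}^{L+1}\min\big(q(n_{l-1}+n_l-q),\,p_l\big)\le 2qM+q(d_0+K)-(L+1)q^2 .$$

Suppose $s\ge q$ and the parameter counts in Theorems 2 and 4 are not the active bounds. Then Theorem 5 improves on their sum by at least $q(2s-q)$. For FCNs with full-rank input covariance, its last expression is the value that Singh et al. (2021, Section 4.4) found empirically. We therefore obtain the upper-bound half of their formula.

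### 5.1 One hidden layer

Let $\Pi_1,\dots,\Pi_t\in\mathbb R^{k\times d_0}$ extract the input patches. A CNN with one hidden layer of $m$ filters has
$$P=\sum_{i=1}^tV_iW\Pi_i,\qquad V_i\in\mathbb R^{K\times m},\quad W\in\mathbb R^{m\times k}. \tag{4}$$
This patchwise form is the one used by Singh et al. (2023). It shows that $P$ depends linearly on a single product with inner dimension $m$ (Appendix B.4).

> **Theorem 6.** For the network (4), put $r=\min(k,Kt,m)$. At every $\theta_0$,
> $$\operatorname{rk}H_O\le\min\big(Kd_0,\;r(k+Kt-r)\big),\qquad \operatorname{rk}H_F\le2m\min(k,Kt).$$

For stride one, $t=d_0-k+1$, and these are their Theorems 7 and 8.

## 6 Local Connectivity and Shared Weights

Now let the patches be disjoint, so that $t=d_0/k$. With shared filters, Theorem 6 is Theorem 10 of Singh et al. (2023). Without sharing, the network is a sum of $t$ one-patch networks with separate parameters, which gives their Theorem 9 (Appendix B.4).

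> **Corollary 7.** Let $P=\sum_iV_iW_i\Pi_i$ with separate filters $W_i\in\mathbb R^{m\times k}$, and put $r=\min(k,K,m)$. At every $\theta_0$,
> $$\operatorname{rk}H_O\le t\,r(k+K-r),\qquad \operatorname{rk}H_F\le2tm\min(k,K).$$

## 7 Conclusion

The Hessian of a linear CNN has low rank because each layer gradient is a fixed linear image of a matrix product with a bottleneck. Theorems 2, 4 and 5 use only that each layer is linear in its own weights. They therefore also cover strides, padding and two-dimensional convolutions, with $n_l$ and $p_l$ read as the layer dimensions and parameter counts.

Two questions remain. (a) Can filter sizes sharpen the deep bounds, as they do for one hidden layer? (b) Is there an approximate bottleneck behind the ReLU experiments of Singh et al. (2023), about which we prove nothing?

## References

- Arjevani, Y. (2026). Eigenvalues of the Hessian in deep learning: The origin of symmetry and its breaking. arXiv:2610.09919.
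- Baker, B. T., Pearlmutter, B. A., Miller, R., Calhoun, V. D., and Plis, S. M. (2024). Low-rank learning by design: The role of network architecture and activation linearity in gradient rank collapse. arXiv:2402.06751.
- Chuai, J. and Tian, Y. (2004). Rank equalities and inequalities for Kronecker products of matrices with applications. *Applied Mathematics and Computation* 150.
- Gesmundo, F. (2016). Geometric aspects of iterated matrix multiplication. *Journal of Algebra* 461. arXiv:1512.00766.
- Gordan, P. and Noether, M. (1876). Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. *Mathematische Annalen* 10.
- Harris, J. (1992). *Algebraic Geometry: A First Course.* Springer.
- Muta, A. and Imaizumi, M. (2026). Singularity-induced local complexity for high-dimensional learning models. arXiv:2611.02428.
- Sagun, L., Bottou, L., and LeCun, Y. (2016). Eigenvalues of the Hessian in deep learning: Singularity and beyond. arXiv:1611.07476.
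- Singh, S. P., Bachmann, G., and Hofmann, T. (2021). Analytic insights into structure and rank of neural network Hessian maps. *NeurIPS.* arXiv:2106.16225.
- Singh, S. P., Hofmann, T., and Schölkopf, B. (2023). The Hessian perspective into the nature of convolutional neural networks. *ICML.* arXiv:2305.09088, whose theorem numbers we use.
- Trager, M., Kohn, K., and Bruna, J. (2020). Pure and spurious critical points: A geometric study of linear networks. *ICLR.* arXiv:1910.01671.
- Van Dooren, P. and Dopico, F. M. (2018). Robustness and perturbations of minimal bases. *Linear Algebra and its Applications* 542. arXiv:1612.03793.

## Appendix A: Tools

**Proof of Lemma 1.** Cut the product at a dimension equal to $r$. This gives $X=AB$, with $A(\theta)\in\mathbb R^{a\times r}$ and $B(\theta)\in\mathbb R^{r\times b}$ differentiable. (If the cut is at an end, one of them is the identity.)

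At the given point, suppose $u^\top A=0$ and $Bv=0$. Then every directional derivative satisfies
$$u^\top\dot Xv=u^\top\dot ABv+u^\top A\dot Bv=0 .$$
There are at least $a-r$ independent such $u$ and $b-r$ independent such $v$. In bases extending them, all the matrices $\dot X$ share a zero block of size $(a-r)\times(b-r)$. Hence
$$\operatorname{rk}DX\le ab-(a-r)(b-r)=r(a+b-r).\qquad\blacksquare$$

## Appendix B: Proofs of the Rank Bounds

### B.1 Outer-product Hessian

**Proof of Theorem 2.** By (1), the $p\times p$ matrix $H_O$ vanishes on $\ker DP$, so $\operatorname{rk}H_O\le\min(p,\operatorname{rk}DP)$. Lemma 1, applied to $P=T_{L+1}\cdots T_1$, gives $\operatorname{rk}DP\le q(d_0+K-q)$. $\blacksquare$

### B.2 Functional Hessian

**Proof of Theorem 4.** If $s=0$, then $H_F=0$. Otherwise write $\Omega^\top=YZ$ with constant matrices $Y\in\mathbb R^{d_0\times s}$ and $Z\in\mathbb R^{s\times K}$. Put
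$$S_1=T_1Y,\qquad S_{L+1}=ZT_{L+1},\qquad S_l=T_l\quad(2\le l\le L).$$
Each $S_l$ has size $\widehat n_l\times\widehat n_{l-1}$ and is linear in the weights of layer $l$. By (2) and cyclicity of the trace,
$$f=\operatorname{tr}(S_{L+1}\cdots S_1)=\operatorname{tr}(S_lC_l),\qquad C_l:=S_{l-1:1}\,S_{L+1:l+1}\in\mathbb R^{\widehat n_{l-1}\times\widehat n_l}.$$

Let $w$ be a weight of layer $l$. Then $C_l$ does not depend on $w$, and $\partial_wS_l$ is a constant matrix. So
$$\partial_wf=\operatorname{tr}\big((\partial_wS_l)\,C_l\big)$$
is a fixed linear combination of the entries of $C_l$. Its gradient is the column of $H_F$ indexed by $w$, which therefore lies in the span of the gradients of those entries. Thus $\operatorname{rk}H_F^{\bullet l}\le\operatorname{rk}DC_l$.

The dimensions occurring in the product $C_l$ are $s,n_1,\dots,n_L$. Their minimum is $\widehat q$, because $s\le\min(d_0,K)$. Lemma 1 gives
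$$\operatorname{rk}DC_l\le\widehat q\,(\widehat n_{l-1}+\widehat n_l-\widehat q).$$
Finally, $H_F^{\bullet l}$ has only $m_lm_{l-1}k_l$ columns. $\blacksquare$

### B.3 Loss Hessian

**Proof of Theorem 5.** For a weight $w$ of layer $l$, the chain rule gives
$$\partial_w\mathcal L=\operatorname{tr}\big((\partial_wT_l)\,G_l\big),\qquad G_l:=T_{l-1:1}\,\Omega(\theta)^\top\,T_{L+1:l+1}\in\mathbb R^{n_{l-1}\times n_l}.$$
Since $\partial_wT_l$ is constant, the $p_l$ columns of $H_L$ belonging to layer $l$ have rank at most $\operatorname{rk}DG_l$, as in B.2. The factors of $G_l$ are differentiable, and their dimensions are $n_0,\dots,n_{L+1}$. Lemma 1 gives $\operatorname{rk}DG_l\le q(n_{l-1}+n_l-q)$. Now sum over $l$. $\blacksquare$

### B.4 One hidden layer and local connectivity

**Proof of Theorem 6.** Stack the $V_i$ vertically into $V\in\mathbb R^{Kt\times m}$. By (4), the $K\times d_0$ matrix $P$ is a fixed linear function of $VW$. So Lemma 1 gives
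$$\operatorname{rk}H_O\le\operatorname{rk}DP\le\min\big(Kd_0,\;r(k+Kt-r)\big).$$

Stack the matrices $\Omega\Pi_i^\top$ in the same way into $R\in\mathbb R^{Kt\times k}$. Then $f=\operatorname{tr}(R^\top VW)$, whose gradient is the linear map $(V,W)\mapsto(RW^\top,V^\top R)$. Its rank is $2m\operatorname{rk}R\le2m\min(k,Kt)$. $\blacksquare$

**Proof of Corollary 7.** Both $P$ and $f$ are sums of $t$ terms, and the preceding proof applies to each term with $t=1$. The ranks of $DP$ and $\nabla^2f$ are subadditive over these terms. $\blacksquare$

## Appendix C: Generic Rank of a Product of Convolutions

This appendix is needed only for the rewriting (3). For a single block Toeplitz matrix, generic maximal rank is studied by Van Dooren and Dopico (2018, Theorem 5.1). Here we need it for a product. We shorten the signal one position at a time, using the Vandermonde argument familiar from the observability of diagonal linear systems.

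> **Lemma 8.** Let $d\ge2$ and $m'\ge m$. Let $U$ be a subspace of the $m$-channel signals of length $d$, with $\dim U\le m'(d-1)$. Then some convolution with filter size $2$ and $m'$ output channels is injective on $U$.

**Proof.** Put $\nu=\max\big(0,\,md-m'(d-1)\big)$. Then
$$\nu\le m,\qquad \dim U+\nu\le md,\qquad m-\nu\le(m'-m)(d-1).$$

By the Vandermonde determinant, the signals $e(\lambda,v)=(v,\lambda v,\dots,\lambda^{d-1}v)$, with $\lambda\in\mathbb R$ and $v\in\mathbb R^m$, span the signal space. Choose pairs $(\lambda_c,v_c)$ for $c=1,\dots,m$, one at a time, so that:

- the $\lambda_c$ are distinct;
- the $v_c$ are linearly independent;
- the signals $e(\lambda_c,v_c)$ with $c\le\nu$ are linearly independent modulo $U$.

This is possible because, at each step, each requirement can fail only within the zero set of a nonzero polynomial in $(\lambda,v)$.

Write signals in the basis $(v_c)$, as $h_t=\sum_ch_{c,t}v_c$. Split the indices $\nu+1,\dots,m$ into $m'-m$ possibly empty groups, each of size at most $d-1$. For $0\le t\le d-2$, define $m'$ output channels by
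$$h_{c,t+1}-\lambda_ch_{c,t}\quad(1\le c\le m),\qquad\qquad\sum_{c\in I}h_{c,t}\quad(I\text{ a group}).$$
This is a convolution with filter size $2$.

If the first $m$ channels vanish, then $h=\sum_ca_c\,e(\lambda_c,v_c)$ for some scalars $a_c$. If the other channels also vanish, then $\sum_{c\in I}a_c\lambda_c^t=0$ for every group $I$ and all $0\le t\le d-2$. The Vandermonde determinant forces $a_c=0$ for $c>\nu$. By the third requirement, such an $h$ lies in $U$ only if it is zero. $\blacksquare$

**Proof of Proposition 3.** Let $\mu(d)=\lceil q/d\rceil$. Then $\mu(d_0)=1$ and $\mu(d_l)\le m_l$ for all $l$.

Start with any $q$-dimensional space of inputs. For $d=d_0,d_0-1,\dots,2$, apply Lemma 8 to its current image, with $m=\mu(d)$ and $m'=\mu(d-1)$. The $k_l-1$ steps from length $d_{l-1}$ to length $d_l$ compose to a convolution with filter size $k_l$ (the identity if $k_l=1$). Extend it by zero weights to $m_{l-1}$ input and $m_l$ output channels, and take it as layer $l$.

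The resulting $P$ is injective on the chosen inputs. So some $q\times q$ minor of $P(\theta)$ is a nonzero polynomial. Since $\operatorname{rk}P\le q$ always, equality holds outside the zero set of that minor.

Now suppose $\operatorname{rk}P=q$, so that $q\le\alpha\le K$ and $q\le\beta\le d_0$. Identity (3) is equivalent to
$$(K-\alpha)(d_0-\beta)=(K-q)(d_0-q).$$
If $q=K$ or $q=d_0$, both sides vanish. Otherwise $q=n_j$ for some $1\le j\le L$. Both $T_{L+1:2}$ and $T_{L:1}$ then factor through $\mathbb R^{n_j}$, so $\alpha=\beta=q$. $\blacksquare$
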